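# On the Complexity of Bandit Linear Optimization with Sparse Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of bandit linear optimization over the $d$-dimensional Euclidean ball when each loss vector has at most $s$ nonzero entries. The positions and real values of these entries may change arbitrarily between rounds. If the player sees its loss exactly, the regret after $T\ge s$ rounds is $\tilde\Theta(\sqrt{sT})$, with no dependence on $d$, even though one linear measurement cannot identify a $1$-sparse vector. If the player sees $B\gtrsim\log(dT)$ bits of its loss, the regret is $\tilde\Theta(\sqrt{D_BT})$, where $D_B=\min\{d,\,T,\,s+sd/B,\,s+\sqrt{sT/B}\}$. If the loss vectors are perturbed by dense zero-mean noise, it is $\tilde\Theta(\min\{T,\sqrt{dT},s^{1/4}T^{3/4}\})$. These results answer a question of Carpentier and Munos (2012) on sparse linear bandits whose support changes over time.

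## 1 Introduction

In bandit linear optimization, a player and an adversary interact for $T$ rounds. In round $t$, the adversary fixes a loss vector $x_t\in\mathbb R^d$ and the player picks a point $w_t$ in a domain $\mathcal W$. The player pays $\langle x_t,w_t\rangle$, and this number is its only feedback. Its expected regret is

$$
\mathbb E\sum_{t=1}^T\langle x_t,w_t\rangle-\min_{w\in\mathcal W}\mathbb E\sum_{t=1}^T\langle x_t,w\rangle. \tag{1}
$$

We take $\mathcal W$ to be the unit Euclidean ball and assume $\|x_t\|_2\le1$. The minimax regret is then of order $\sqrt{dT}$ up to logarithmic factors [3, 9], so nothing useful can be guaranteed once $d$ exceeds $T$.

A natural remedy is to assume that the loss vectors are $s$-sparse. Earlier work exploits sparsity or other structure in the following cases:

- For multi-armed bandits, Kwon and Perchet [12] asked whether $s$ can replace the number of arms. Bubeck, Cohen and Li [4] proved a regret bound of $\tilde O(\sqrt{sT}+d)$.
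- For a fixed sparse vector observed with constant additive noise, regret $\tilde O(\sqrt{sdT})$ is attainable on general action sets [1]. See [10] for unknown $s$.
- For a fixed sparse vector perturbed by a zero-mean noise vector of bounded norm, Carpentier and Munos [5] obtained regret $\tilde O(s\sqrt T)$ on the ball.
- For loss vectors from a known finite set, Shamir [14] showed that a player on a continuous domain can decode the entire vector from the digits of its loss.

Carpentier and Munos left open the case where the support changes with time, and asked under which assumptions sublinear regret is then achievable. This case arises whenever the loss vectors are sparse gradients or sparse feature vectors. Methods that first locate the support do not apply, since the supports may cover all coordinates. Decoding does not apply either: for $d\ge2$ and any $w$, two different $1$-sparse real vectors have the same inner product with $w$. We know of no earlier bound for this problem on the ball that improves on $\sqrt{dT}$.

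Our main contribution is to determine the minimax regret, with no assumption on how the support changes. With exact feedback, we attain regret $O(\sqrt{sT}\log T)$ in every dimension. If the loss is reported with error at most $2^{-B}$, where $B\gtrsim\log(dT)$, the minimax regret is $\tilde\Theta(\sqrt{D_BT})$ for

$$
D_B=\min\Big\{d,\ \ T,\ \ s+\frac{sd}{B},\ \ s+\sqrt{\frac{sT}{B}}\Big\}. \tag{2}
$$

Logarithmically many bits therefore give regret $\tilde O(s^{1/4}T^{3/4})$. Further precision reduces the regret polynomially in the *number of bits*, until it reaches $\sqrt{sT}$ at $B\approx\min\{d,T/s\}$.

Our second contribution concerns the noise model of [5]. There, the minimax regret with changing supports is $\tilde\Theta(\min\{T,\sqrt{dT},s^{1/4}T^{3/4}\})$. Sparsity alone thus suffices for sublinear regret when $d\gg T$, and allowing the support to move raises the exponent of $T$ from $1/2$ to $3/4$.

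### 1.1 Techniques and Main Ideas

To estimate a loss vector, the player selects each coordinate with probability about $1/s$. It gives each selected coordinate a random sign and a random scale from a rapidly decreasing geometric sequence. If exactly one nonzero entry was selected, the exponent of the feedback indicates its scale and the leading digits give its value. Geometric weights are used in [14] for finite-valued losses. Isolation by subsampling and hashing with random signs are standard in sketching [11, 6].

A single real measurement creates two difficulties. First, the player cannot check that an entry was isolated, and the resulting bias depends on the unknown size of the support. We cancel this bias by polynomial extrapolation in the sampling rate. Second, a tiny entry at one scale looks like a large entry at another. Random signs turn this confusion into variance. Our lower bound shows that this variance is unavoidable, by hiding the signal among decoy entries of random orders of magnitude.

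When $d$ is very large, we also discard the estimates of coordinates that have not yet shown a significant loss. This creates a new bias, which is largest when the player rarely explores. Shrinking the player's state slightly in each round produces a negative regret term that pays for it.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive universal constants that may change between lines. We assume $d,T\ge2$ and $1\le s\le d$, and set

$$
L=\lceil\log_2(4dT)\rceil,\qquad \alpha=2^{-L}.
$$

The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$. Scalar functions act on vectors coordinatewise.

A loss vector is *admissible* if it has norm at most $1$ and at most $s$ nonzero entries. The adversary may choose an admissible $x_t$ as a function of earlier rounds. With *$B$-bit feedback*, the player observes $\langle x_t,w_t\rangle+\xi_t$, where $|\xi_t|\le2^{-B}$ and $\xi_t$ may depend on $w_t$. This includes rounding. Exact feedback is the case $B=\infty$. The player knows $s,d,T$ and $B$. We write $\mathbb E_t$ for expectation given the earlier rounds and $x_t$. Since regret is at most $2T$, we assume $s\le T$ when proving upper bounds.

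A *probe* is a random point of the ball with mean zero, together with a rule that turns the resulting feedback into a vector $z\in\mathbb R^d$.

All our strategies have the following form. Fix $a>0$ and let $\theta_1=0$. In round $t$, put

$$
m_t=\frac{\theta_t}{a+\|\theta_t\|},\qquad p_t=1-\|m_t\|.
$$

Let $\pi_t$ be the largest power of two that is at most $\frac12\max\{p_t,1/T\}$. Then $\pi_t\ge p_t/4$, and $\pi_t$ takes at most $L$ values. With probability $\pi_t$, play a probe. Otherwise play $(1-1/T)m_t/(1-\pi_t)$, which lies in the ball. Finally, form an estimate $\tilde x_t$ and set

$$
\theta_{t+1}=(1-1/T)(\theta_t-\tilde x_t).
$$

This is a variant of the algorithm of Bubeck, Cesa-Bianchi and Kakade [3]. The shrinkage gives the negative term in the next lemma. Such terms are also used in high-probability analyses of bandit algorithms [2, 13].

**Lemma 1.** *Fix $w\in\mathcal W$ and let $u=(1-1/T)w$. The expected regret against $w$ is at most*

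$$
2+a(\ln T+3)+\mathbb E\sum_{t=1}^T\Big[\frac{16\pi_t}{a}\|\tilde x_t\|^2+\langle x_t-\mathbb E_t\tilde x_t,\,m_t-u\rangle-\frac{a}{8T}\cdot\frac{\|m_t-u\|^2}{\pi_t}\Big].
$$

The proof is in Sec. 6. Suppose a probe satisfies $\|\mathbb Ez-x\|\le C/T$ and $\mathbb E\|z\|^2\le V$ for every admissible $x$, where $V\ge1$. Take $\tilde x_t=z/\pi_t$ in probing rounds and $\tilde x_t=0$ otherwise. With $a=\sqrt{VT/\ln T}$, the lemma gives

$$
\text{regret}\le C\sqrt{VT\log T}. \tag{3}
$$

For example, the *dense probe* draws a uniform $\epsilon\in\{-1,1\}^d$, plays $\epsilon/\sqrt d$, observes $v$, and returns $z=\sqrt d\,v\,\epsilon$. It satisfies these conditions with $V=O(d)$ whenever $B\ge L$.

## 3 Exact Feedback

We first show that exact feedback removes the dimension from the regret.

**Theorem 1.** *With exact feedback, there is a strategy with expected regret at most $C\sqrt{sT}\log T$ against every adversary. For every strategy, some i.i.d. adversary forces expected regret at least $c\sqrt{\min\{s,T\}\,T/\log T}$.*

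The lower bound uses a fixed support and is proved in Sec. 6.3. For the upper bound we construct a probe, which we analyze for general $B$ because it is needed again later. Let

$$
n=\min\{s,\lceil3\log_2T\rceil\},\qquad \delta=\frac{n}{12s},\qquad q_0=\frac{\delta}{4n^2},\qquad \Lambda=\frac4{q_0}=192\,sn.
$$

Markov's inequality for polynomials states that $\max_{[0,\delta]}|P'|\le(2n^2/\delta)\max_{[0,\delta]}|P|$ when $\deg P\le n$. It implies $\max_{[0,\delta]}|P|\le2\max_{[q_0,\delta]}|P|$. So the functional $P\mapsto P(0)$ has norm at most $2$ with respect to the maximum norm on $[q_0,\delta]$. By finite-dimensional duality, there are finitely many rates $q_r\in[q_0,\delta]$ and coefficients $\beta_r$ such that

$$
\|\beta\|_1\le2,\qquad \sum_r\beta_rP(q_r)=P(0)\quad\text{whenever }\deg P\le n. \tag{4}
$$

Fix an integer $b\ge1$ and a function $\phi:\mathbb R\to\mathbb R$, and let $\lambda=\alpha/16$. The *sparse probe* is as follows.

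1. Draw $r$ with probability $|\beta_r|/\|\beta\|_1$.
2. For each coordinate $i$, independently draw $A_i\sim\mathrm{Bernoulli}(q_r)$, a uniform sign $\epsilon_i$, and a uniform $j_i\in\{1,\dots,b\}$.
3. Play the point with coordinates $A_i\epsilon_i\lambda^{j_i}/\sqrt d$, and observe $v$.
4. Compute the readings $y_i=\epsilon_i\lambda^{-j_i}\sqrt d\,v$, and return
$$
z_i=\frac{\|\beta\|_1\operatorname{sign}(\beta_r)}{q_r}\,A_i\,\phi(y_i).
$$

The point played lies in the ball and has mean zero.

**Lemma 2.** *Suppose $B\ge7Lb$ and $\kappa\in[\alpha,1]$. Let $\phi$ be odd and $4$-Lipschitz, with $|\phi(y)|\le\min\{|y|,\kappa\}$, and with $\phi(y)=0$ unless $\alpha\le|y|\le2$. For every admissible $x$,*

$$
\|\mathbb Ez-\phi(x)\|_1\le\frac{3\kappa}{T^2},\qquad |z_i|\le\Lambda\kappa,\qquad \mathbb Ez_i^2\le\Lambda\Big(9x_i^2+\frac{\kappa^2}b\Big).
$$

*Proof.* The second claim is immediate. Let $Y_i=\sum_{l\ne i}A_l\epsilon_l\lambda^{j_l}x_l$. When $A_i=1$, the reading $y_i$ differs from

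$$
y_i^0=x_i+\epsilon_i\lambda^{-j_i}Y_i
$$

by at most $\sqrt d\,\lambda^{-b}2^{-B}\le2^{L+3Lb-B}\le\alpha^3$.

For the third claim, condition on $r$ and on $A_i=1$. If $|y_i|\le3|x_i|$, then $\phi(y_i)^2\le9x_i^2$. If $|y_i|>3|x_i|$ and $\phi(y_i)\ne0$, then

$$
\alpha/3\le\lambda^{-j_i}|Y_i|\le4.
$$

Since $1/\lambda>12/\alpha$, at most one value of $j_i$ satisfies this for a given $Y_i$. As $j_i$ is independent of $Y_i$, the event has probability at most $1/b$. Hence $\mathbb E[z_i^2\mid r]\le(4/q_r)(9x_i^2+\kappa^2/b)$.

For the first claim, replace $y_i$ by $y_i^0$. This changes $\mathbb Ez_i$ by at most $8\alpha^3$. The new expectation is $\sum_r\beta_rP_i(q_r)$, where $P_i(q)$ is the mean of $\phi(y_i^0)$ at sampling rate $q$. If $x_i=0$, then $P_i\equiv0$, because $\phi$ is odd and $\epsilon_i$ is an independent sign.

If $x_i\ne0$, let $U$ be the support of $x$ with $i$ removed. Conditioning on the selected subset of $U$ gives

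$$
P_i(q)=\sum_{S\subseteq U}q^{|S|}(1-q)^{|U|-|S|}G(S),\qquad |G(S)|\le\kappa,\quad G(\emptyset)=\phi(x_i).
$$

This polynomial has degree less than $s$. If $n=s$, Eq. (4) recovers $P_i(0)=\phi(x_i)$ exactly. Otherwise, the coefficient of $q^l$ has magnitude at most $\kappa2^l\binom sl\le\kappa(2es/l)^l$. On $[0,\delta]$, the terms of degree above $n$ therefore total at most $\kappa\sum_{l>n}2^{-l}\le\kappa/T^3$. Applying Eq. (4) to the other terms shows that

$$
\Big|\sum_r\beta_rP_i(q_r)-\phi(x_i)\Big|\le2\kappa/T^3.
$$

The total bias in $1$-norm is at most $2s\kappa/T^3+8d\alpha^3\le3\kappa/T^2$. ∎

*Proof of the upper bound in Thm. 1.* Define

$$
\psi_\kappa(y)=y\cdot\min\{1,\max\{0,\,2-|y|/\kappa\}\}.
$$

This function is odd, $2$-Lipschitz and bounded by $\kappa$. It equals $y$ for $|y|\le\kappa$ and vanishes for $|y|\ge2\kappa$. Lemma 2 applies to $\phi=\psi_1-\psi_\alpha$ with $\kappa=1$, and $\|\phi(x)-x\|\le\alpha\sqrt d\le1/T$. Thus Eq. (3) holds with $V=\Lambda(9+d/b)$, giving

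$$
\text{regret}\le C\sqrt{s(1+d/b)\,T}\,\log T\qquad\text{whenever }B\ge7Lb. \tag{5}
$$

With exact feedback we may take $b=d$. ∎

## 4 From Exact to Finite Precision

The strategy above reads about $d\log(dT)$ bits of each loss. The next two theorems show what can be achieved with fewer bits. We have not optimized the powers of $L$.

**Theorem 2.** *For $B$-bit feedback with $7L\le B<\infty$, there is a strategy with expected regret at most $CL^7\sqrt{D_BT}$ against every adversary.*

The lower bound holds even when exploration is free. For i.i.d. losses with mean $\bar x$, let the player output a point $\hat w\in\mathcal W$ after $T$ rounds, and define its *error* as $\mathbb E\langle\bar x,\hat w\rangle+\|\bar x\|$. When $\hat w$ is the average of the points played, the regret is $T$ times the error.

**Theorem 3.** *Let $1\le B<\infty$, and let the $\xi_t$ be independent and uniform on $[-2^{-B},2^{-B}]$. For every strategy, there is a distribution over admissible loss vectors on which the error is at least $cL^{-3}\sqrt{D_B/T}$. In particular, the minimax regret is at least $cL^{-3}\sqrt{D_BT}$.*

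Three of the four terms in Eq. (2) are already covered by our upper bounds. The term $T$ is trivial, the term $d$ follows from the dense probe, and the term $s+sd/B$ follows from Eq. (5) with $b=\lfloor B/(7L)\rfloor$.

For the last term, we split each loss vector according to the magnitudes of its entries. By Lemma 2, estimating entries of magnitude about $\kappa$ costs variance $\Lambda\kappa^2/b$ in each coordinate that we track. Such entries have total $1$-norm $O(1/\kappa)$. Large entries are thus expensive to track, but they can accumulate in only a few coordinates. The following lemma exploits this balance.

**Lemma 3.** *Let $\mathcal K\subset(0,1]$ have at most $L$ elements, and let $\Lambda,b\ge1$. Suppose that for each admissible $x$ there are vectors $(x^\kappa)_{\kappa\in\mathcal K}$ and weights $\omega_i\ge0$ with*

$$
\Big\|x-\sum_\kappa x^\kappa\Big\|\le\frac1T,\qquad \sum_i\omega_i\le1,\qquad |x_i^\kappa|\le\min\Big\{|x_i|,\frac{2\omega_i}\kappa\Big\}.
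$$

*Suppose also that for each $\kappa\in\mathcal K$ there is a probe such that, for all admissible $x$,*

$$
\|\mathbb Ez-x^\kappa\|_1\le\frac{3\kappa}{T^2},\qquad |z_i|\le\Lambda\kappa,\qquad \mathbb Ez_i^2\le\Lambda\Big(9\omega_i+\frac{\kappa^2}b\Big).
$$

*Then some strategy has expected regret at most $CL^6\sqrt{DT}$, where $D=\Lambda+\sqrt{\Lambda T/b}$.*

Lemma 3 and Thm. 3 are proved in Sec. 6.

*Proof of Thm. 2.* It remains to treat the term $s+\sqrt{sT/B}$. Take

$$
\mathcal K=\{1,\tfrac12,\dots,2^{1-L}\},\qquad \phi_\kappa=\psi_\kappa-\psi_{\kappa/2},\qquad x^\kappa=\phi_\kappa(x),\qquad \omega_i=x_i^2.
$$

The functions $\phi_\kappa$ sum to $\psi_1-\psi_\alpha$. Each satisfies the assumptions of Lemma 2 and vanishes for $|y|\le\kappa/2$, so $|\phi_\kappa(y)|\le2y^2/\kappa$. Lemma 3 therefore applies with $\Lambda=192sn$ and $b=\lfloor B/(7L)\rfloor$. These values give $D\le CL(s+\sqrt{sT/B})$. ∎

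## 5 Noisy Loss Vectors

We now turn to the noise model of Carpentier and Munos [5], allowing the sparse vector to change in every round. The player observes $\langle x_t+\eta_t,w_t\rangle$. Here $x_t$ is admissible, and $\eta_t$ is a fresh draw from a fixed zero-mean distribution on the unit ball. The noise need not be sparse.

**Theorem 4.** *In this model, the minimax regret over all adversaries and noise distributions is*

$$
\tilde\Theta\big(\min\{T,\ \sqrt{dT},\ s^{1/4}T^{3/4}\}\big).
$$

*The lower bound holds when the coordinates of $\eta_t$ are independent and uniform on $[-d^{-1/2},d^{-1/2}]$.*

*Proof.* The dense probe returns $\langle x+\eta,\epsilon\rangle\epsilon$. This is unbiased and has second moment at most $4d$, so Eq. (3) gives the term $\sqrt{dT}$.

For the last term, clip $\langle x+\eta,\epsilon\rangle$ to $[-10L,10L]$. Hoeffding's inequality gives $\Pr(|\langle x+\eta,\epsilon\rangle|>y)\le2e^{-y^2/8}$, so clipping changes each coordinate of the mean by at most $e^{-12L^2}$. Also $|z_i|\le10L$ and $\mathbb Ez_i^2\le4$. Lemma 3 applies with

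$$
\mathcal K=\{s^{-1/2}\},\qquad x^\kappa=x,\qquad \omega_i=|x_i|/\sqrt s,\qquad \Lambda=10Ls,\qquad b=1.
$$

Since $s\le T$, we get $D\le CL\sqrt{sT}$.

For the lower bound, we simulate this model with the feedback of Thm. 3 at $B=\log_2d$. Given $w\ne0$, query $w/(\sqrt d\|w\|_\infty)$ and multiply the answer by $\sqrt d\|w\|_\infty$. The result is distributed as $\langle x,w\rangle+w_i\eta_i$, where $i$ maximizes $|w_i|$. The player can generate and add the other noise terms itself. Hence the error bound of Thm. 3 applies. It remains to note that $D_B\ge\min\{d,T,\sqrt{sT}\}/L$ for this $B$. ∎

## 6 Proofs

### 6.1 Proof of Lemma 1

Let $\Phi(\theta)=\|\theta\|-a\ln(1+\|\theta\|/a)$, so that $\nabla\Phi(\theta_t)=m_t$ and $p_t=a/(a+\|\theta_t\|)$. For all $\theta$ and $v$,

$$
\Phi(\theta+v)-\Phi(\theta)-\langle\nabla\Phi(\theta),v\rangle\le\frac{4\|v\|^2}{a+\|\theta\|}. \tag{6}
$$

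If $\|v\|\le(a+\|\theta\|)/2$, this follows from the bound $\nabla^2\Phi(\theta')\preceq I/(a+\|\theta'\|)$ along the segment. Otherwise, it follows because $\Phi$ is $1$-Lipschitz, so the left side is at most $2\|v\|$.

Put $\Psi(\theta)=\Phi(\theta)-\langle u,\theta\rangle$ and $g(\theta)=\|\theta\|-\langle u,\theta\rangle\ge0$. Since $g$ is positively homogeneous and $-\ln(1-1/T)\le2/T$,

$$
\Psi((1-1/T)\theta)\le\Psi(\theta)-g(\theta)/T+2a/T.
$$

Combining this with Eq. (6), and using $g(\theta_t-\tilde x_t)\ge g(\theta_{t+1})$, gives

$$
\langle\tilde x_t,m_t-u\rangle\le\Psi(\theta_t)-\Psi(\theta_{t+1})+\frac{4p_t}a\|\tilde x_t\|^2-\frac{g(\theta_{t+1})}T+\frac{2a}T. \tag{7}
$$

We have $\Psi(0)=g(0)=0$. Since $\|u\|\le1-1/T$, we also have

$$
\Psi(\theta)\ge\|\theta\|/T-a\ln(1+\|\theta\|/a)\ge-a\ln T.
$$

Finally, $\|m_t-u\|^2\le2(\|m_t\|-\langle u,m_t\rangle)+p_t^2$, and so

$$
g(\theta_t)=\frac a{p_t}\big(\|m_t\|-\langle u,m_t\rangle\big)\ge\frac{a\|m_t-u\|^2}{2p_t}-\frac a2.
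$$

Summing Eq. (7) and using $p_t\le4\pi_t$ yields

$$
\sum_t\langle\tilde x_t,m_t-u\rangle\le a(\ln T+3)+\sum_t\Big[\frac{16\pi_t}a\|\tilde x_t\|^2-\frac a{8T}\cdot\frac{\|m_t-u\|^2}{\pi_t}\Big].
$$

As $\mathbb E_tw_t=(1-1/T)m_t$, the regret against $w$ is at most $2+\mathbb E\sum_t\langle x_t,m_t-u\rangle$. Taking expectations completes the proof. ∎

### 6.2 Proof of Lemma 3

**The strategy.** Let $a=\sqrt{DT}$ and $\tau=a/T=\sqrt{D/T}$. In a probing round, use the probe of each $\kappa\in\mathcal K$ with probability $1/L$, and play $0$ with any remaining probability. Let $z_t^\kappa$ be the output if probe $\kappa$ is used in round $t$, and $0$ otherwise.

Let $\bar m_t$ be the average of $m_{t'}$ over the rounds $t'\le t$ with $\pi_{t'}=\pi_t$. The player keeps a counter, initially zero, for each triple $(i,\kappa,\pi)$ of a coordinate, a magnitude and a possible value of $\pi_t$. Call $(i,\kappa)$ *closed* in round $t$ if, at the start of the round,

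$$
|m_{t,i}|\le\kappa\tau,\qquad |\bar m_{t,i}|\le\kappa\tau,\qquad |\text{counter}(i,\kappa,\pi_t)|\le140\kappa LD.
$$

Otherwise call it *open*. If it is closed, add $z_{t,i}^\kappa$ to the counter of $(i,\kappa,\pi_t)$. The loss estimate is

$$
\tilde x_{t,i}=\frac L{\pi_t}\sum_{\kappa:\ (i,\kappa)\text{ open}}z_{t,i}^\kappa.
$$

A counter that exceeds its threshold never changes again.

**Concentration.** Fix a triple $(i,\kappa,\pi)$. Let $\mathcal T$ be the set of rounds in which $\pi_t=\pi$ and $(i,\kappa)$ is closed. Define

$$
S=\sum_{t\in\mathcal T}z_{t,i}^\kappa,\qquad Z=\sum_{t\in\mathcal T}x_{t,i}^\kappa,\qquad N=\sum_{t\in\mathcal T}\omega_{t,i},
$$

where $\omega_{t,i}$ are the weights of $x_t$. Then $S$ is the final value of the counter, and $|Z|\le2N/\kappa$.

We use Freedman's inequality [7]. For martingale differences $|X_t|\le R$ with $V=\sum_t\mathbb E_tX_t^2$, it states that

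$$
\Pr\Big(\Big|\sum_tX_t\Big|\ge\sqrt{2\nu y}+\tfrac23Ry,\ \ V\le\nu\Big)\le2e^{-y}.
$$

A union bound over $\nu=R^2,2R^2,\dots,TR^2$ shows that, for $y\ge1$, we have $|\sum_tX_t|\le2\sqrt{Vy}+3Ry$ with probability at least $1-2Te^{-y}$.

Membership of $t$ in $\mathcal T$ is decided before round $t$, so this applies to the centered summands of $S$. We may take $R=2\Lambda\kappa$, and we have $V\le9\pi\Lambda N/L+\kappa^2D^2$. The conditional means sum to $\pi Z/L$ up to an error of $3\kappa/T$. Take $y=10L$ and a union bound over the at most $dL^2$ triples. We obtain an event $\mathcal E$, of probability at least $1-(dT)^{-2}$, on which every triple satisfies

$$
|S-\pi Z/L|\le70\big(\sqrt{\pi DN}+\kappa LD\big). \tag{8}
$$

This has two consequences. First, if $N\le\kappa^2D$, then $|S|\le72\kappa D+70\kappa LD\le140\kappa LD$. So on $\mathcal E$, a counter can exceed its threshold only if

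$$
N>\kappa^2D. \tag{9}
$$

Second, we always have $|S|\le141\kappa LD$, so Eq. (8) gives $\pi|Z|\le211\kappa L^2D+70L\sqrt{\pi DN}$. Multiplying by $|Z|$ and using $|Z|\le2N/\kappa$ in the first term gives

$$
\pi Z^2\le422L^2DN+70L\sqrt{DN}\sqrt{\pi Z^2}.
$$

Hence, on $\mathcal E$,

$$
\pi Z^2\le CL^2DN. \tag{10}
$$

**Variance.** Fix $t$ and $\kappa$. Since $\|m_t\|,\|\bar m_t\|\le1$, each of the first two conditions for being closed fails for at most $1/(\kappa\tau)^2=T/(\kappa^2D)$ coordinates. For fixed $\kappa$ and $\pi$, the values $N$ sum over $i$ to at most $T$. So by Eq. (9), on $\mathcal E$ the third condition also fails for at most $T/(\kappa^2D)$ coordinates.

The expected number of open coordinates is therefore at most $3T/(\kappa^2D)+1$. Only one probe is used in a round, so

$$
\mathbb E\big[\pi_t\|\tilde x_t\|^2\big]\le L\Lambda\sum_{\kappa}\Big(9+\frac{\kappa^2}b\Big(\frac{3T}{\kappa^2D}+1\Big)\Big)\le13L^2D, \tag{11}
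$$

where we used $\Lambda\le D$ and $\Lambda T/b\le D^2$.

**Bias.** Up to an additive $O(L)$, the quantity $\sum_t\langle x_t-\mathbb E_t\tilde x_t,m_t-u\rangle$ equals the sum over all triples of

$$
\sum_{t\in\mathcal T}x_{t,i}^\kappa(m_{t,i}-u_i). \tag{12}
$$

This total is always at most $2LT$, so the complement of $\mathcal E$ contributes $O(L)$ to its expectation. We now work on $\mathcal E$.

Fix a triple with $\mathcal T\ne\emptyset$, and let $t^*$ be the last round of $\mathcal T$. Let $n^*$ be the number of rounds $t\le t^*$ with $\pi_t=\pi$, and write $\bar m=\bar m_{t^*,i}$. For $t\in\mathcal T$, both $m_{t,i}$ and $\bar m$ have magnitude at most $\kappa\tau$. So Eq. (12) is at most $4\tau N+Z(\bar m-u_i)$. By Young's inequality, Jensen's inequality and Eq. (10),

$$
\begin{aligned}
Z(\bar m-u_i)&\le\frac\tau{8L}\cdot\frac{n^*(\bar m-u_i)^2}\pi+\frac{2L}\tau\cdot\frac{\pi Z^2}{n^*}\\
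&\le\frac\tau{8L}\sum_{t:\,\pi_t=\pi}\frac{(m_{t,i}-u_i)^2}{\pi}+\frac{CL^3D}\tau\cdot\frac N{n^*}.
\end{aligned}
$$

We sum the three resulting terms over the triples.

- The terms $4\tau N$ total at most $4\tau LT=4L\sqrt{DT}$.
- The squared terms total at most $\frac\tau8\sum_t\|m_t-u\|^2/\pi_t$, which the negative term of Lemma 1 cancels.
- For fixed $\kappa$ and $\pi$, the $j$-th round with $\pi_t=\pi$ contributes to $N$ only for coordinates with $n^*\ge j$. Hence $\sum_iN/n^*\le\sum_{j\le T}1/j\le L$. There are at most $L^2$ pairs $(\kappa,\pi)$, so the last terms total at most $CL^6D/\tau=CL^6\sqrt{DT}$.

Substituting these bounds and Eq. (11) into Lemma 1 proves the result. ∎

### 6.3 Proof of Thm. 3 and of the Lower Bound in Thm. 1

We hide a sign vector $\sigma\in\{-1,1\}^k$ in the mean loss and use Assouad's method, as in [14]. Vectors in $\mathbb R^k$ are padded with zeros, and $\sigma^i$ denotes $\sigma$ with its $i$-th sign flipped.

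**Lemma 4.** *Let $k\le d$. For each $\sigma$, let $\mathcal D_\sigma$ be a distribution on $s$-sparse vectors with mean $-\Delta\sigma/\sqrt k$, such that*

$$
\mathbb E\big[\|x\|\mathbf 1_{\|x\|>1}\big]\le\min\{\Delta,1/T\}/100. \tag{13}
$$

*Suppose there are distributions $Q_{\sigma,w}$ with two properties. First, from $w$ and a sample of $Q_{\sigma,w}$, one can simulate the feedback at $w$ under $\mathcal D_\sigma$ to within total variation $1/(100T)$, without knowing $\sigma$. Second, for all $\sigma$ and $w$,*

$$
\sum_{i=1}^k\mathrm{KL}(Q_{\sigma,w}\,\|\,Q_{\sigma^i,w})\le\frac k{100T}. \tag{14}
$$

*Then every strategy has error at least $\Delta/5$ on some distribution over admissible vectors.*

*Proof.* Draw $\sigma$ uniformly and run the strategy on simulated feedback. By the chain rule and Eq. (14), the divergence between the transcripts under $\sigma$ and $\sigma^i$, averaged over $i$, is at most $1/100$. By Pinsker's and Jensen's inequalities, the expected fraction of $i\le k$ with $\sigma_i\hat w_i\le0$ is at least $\frac12(1-\sqrt{1/200})\ge0.46$.

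The actual adversary draws from $\mathcal D_\sigma$ and replaces vectors of norm above $1$ by zero. This replacement and the simulation each change the law of $\hat w$ by at most $1/100$ in total variation. So the expected fraction is at least $0.44$ in the actual game. Measured with the mean of $\mathcal D_\sigma$, the error of $\hat w$ is

$$
\Delta\Big(1-\frac{\langle\sigma,\hat w\rangle}{\sqrt k}\Big)\ge\frac\Delta2\Big\|\hat w-\frac\sigma{\sqrt k}\Big\|^2\ge\frac\Delta{2k}\,\big|\{i\le k:\sigma_i\hat w_i\le0\}\big|.
$$

The replacement moves the mean by at most $\Delta/100$. The expected error is thus at least $0.22\Delta-0.02\Delta$. ∎

**A fixed support.** Let $k=\min\{s,T\}$, $\nu=c/\sqrt{\ln T}$ and $\Delta=\frac\nu{15}\sqrt{k/T}$. Take

$$
\mathcal D_\sigma=\mathcal N\big(-\Delta\sigma/\sqrt k,\ \nu^2I_k/k\big).
$$

For small enough $c$, Gaussian concentration gives Eq. (13). Let $Q_{\sigma,w}$ be the law of $\langle x,w\rangle$, from which both exact and noisy feedback can be simulated. If the first $k$ coordinates of $w$ vanish, all divergences are zero. Otherwise, the $i$-th divergence is $2\Delta^2w_i^2/(\nu^2\sum_{j\le k}w_j^2)$. These sum to $2\Delta^2/\nu^2\le k/(100T)$. Lemma 4 gives error at least

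$$
c\sqrt{\frac{\min\{s,T\}}{T\log T}}. \tag{15}
$$

This proves the lower bound in Thm. 1. It also proves Thm. 3 when $s>T$ or $B>T$, since then $D_B\le2\min\{s,T\}$. From now on, assume $s,B\le T$.

**A moving support with decoys.** Set

$$
M=B+10L,\qquad \rho=\tfrac12\max\{1/s,1/M\},\qquad h=2\rho s,\qquad K=2\rho M.
$$

Thus $1\le h\le s$, $K=\max\{1,M/s\}$ and $h/K=s/M$. Also set

$$
k=\min\{d,\lceil\sqrt{hKT}\rceil\},\qquad \mu=\frac k{20L\sqrt{hKT}},\qquad \gamma=\frac1{2C_0L\sqrt h},
$$

where $C_0$ is a large universal constant. Note that $k\ge h$, $\mu\le1/2$ and $\gamma\le1$.

A sample from $\mathcal D_\sigma$ is the sum of $s$ independent terms. Each term is supported on one uniformly random coordinate $I\le k$, and is of one of two types.

- With probability $\rho$ it is a *signal*. Its magnitude is $\gamma e^{-U}$, with $U$ uniform on $[0,1]$. Its sign is independent of $U$ and has mean $-\mu\sigma_I$ given $I$.
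- Otherwise it is a *decoy*. Its magnitude is $\gamma e^{-L-U}$, with $U$ uniform on $[0,M]$. Its sign is uniform and independent.

The sum is $s$-sparse and has mean $-\Delta\sigma/\sqrt k$, where

$$
\Delta=\frac{(1-1/e)h\gamma\mu}{2\sqrt k}=\frac{1-1/e}{80C_0L^2}\sqrt{\frac k{KT}}. \tag{16}
$$

We first check Eq. (13). The number of signals on a given coordinate is binomial with mean at most $1/2$, and the total number is binomial with mean $h/2$. By Chernoff's bound, except with probability $(d+1)2^{-C_0L}$, each coordinate has at most $C_0L$ signals and there are at most $C_0Lh$ in total. In that case the sum of the signals has norm at most $\gamma C_0L\sqrt h=1/2$. The decoys always have total norm at most $se^{-L}\le1/4$, and always $\|x\|\le s$. Since $K\le T+10L$, Eq. (13) follows from Eq. (16) when $C_0$ is large enough.

Now fix $w$. Write the contribution of a term to $\langle x,w\rangle$ as $\pm\gamma e^{-\ell}$, and call $\ell\in[0,\infty]$ its *depth*. A sample of $Q_{\sigma,w}$ reveals the sign and depth of each contribution with $\ell\le M$, and a blank for each of the others. It reveals neither coordinates nor types.

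To simulate the feedback, add up the revealed contributions and a fresh uniform error. The omitted contributions total at most $se^{-M}\le2^{-B}de^{-10L}$. The simulation is therefore accurate to within $de^{-10L}\le1/(100T)$ in total variation.

It remains to check Eq. (14). We sum $\chi^2$-divergences over the coordinates, as is done in communication-constrained estimation [8]. Let $\ell_i=\ln(1/|w_i|)\in[0,\infty]$, and define

$$
F(\ell)=\frac1k\big|\{i\le k:\ell_i\le\ell\}\big|,\qquad f(\ell)=F(\ell)-F(\ell-1).
$$

For every $\sigma$, the density with which one term shows a given sign and depth $\ell\in[0,M]$ is at least

$$
\frac\rho4f(\ell)+\frac{1-\rho}{2M}F(\ell-L)\ \ge\ \frac\rho{4K}\big(f(\ell)+F(\ell-L)\big).
$$

The first summand comes from signals and the second from decoys. Flipping $\sigma_i$ changes this density by $\rho\mu/k$ if $\ell-1<\ell_i\le\ell$, and leaves it unchanged otherwise. It does not change the probability of a blank. KL divergence is at most $\chi^2$-divergence and adds over the $s$ independent terms. Hence, with the convention $0/0=0$,

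$$
\sum_{i=1}^k\mathrm{KL}(Q_{\sigma,w}\,\|\,Q_{\sigma^i,w})\le\frac{8s\rho\mu^2K}k\int_0^M\frac{f(\ell)}{f(\ell)+F(\ell-L)}\,d\ell. \tag{17}
$$

The decoys make this integral small for every $w$. Let $\ell_*=\min_{i\le k}\ell_i$. The integrand vanishes below $\ell_*$ and is at most $1$ on $[\ell_*,\ell_*+L]$. For larger $\ell$, the inequality $f(\ell)\le F(\ell)-F(\ell-L)$ bounds it by

$$
1-\frac{F(\ell-L)}{F(\ell)}\le\ln F(\ell)-\ln F(\ell-L).
$$

Since $1/k\le F\le1$ on $[\ell_*,\infty)$, the integral of this difference telescopes to at most $L\ln k$. The integral in Eq. (17) is thus at most $L(1+\ln k)\le L^2$. The right side of Eq. (17) is then at most

$$
\frac{4h\mu^2KL^2}k=\frac k{100T},
$$

which is Eq. (14).

Lemma 4 now gives error at least $\Delta/5$. Since $M\le11LB$,

$$
\frac kK\ge\min\Big\{d,\ \frac{sd}M,\ \sqrt{\frac{sT}M}\Big\}\ge\frac1{11L}\min\Big\{d,\ \frac{sd}B,\ \sqrt{\frac{sT}B}\Big\}.
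$$

Finally, $D_B\le s+\min\{d,\,sd/B,\,\sqrt{sT/B}\}$. The larger of the bounds from Eq. (15) and Eq. (16) is therefore at least $cL^{-3}\sqrt{D_B/T}$. ∎
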